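# Factor Profiling with Arbitrary Loadings: A Fourth-Root Selection Threshold for Gaussian Models with Random Signs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guarantees for removing latent confounders from a high dimensional regression typically require strong factors. We determine what is possible when nothing is assumed about the strength or the pattern of the loadings. The setting is a Gaussian factor regression with $n$ observations, $p$ standardized predictors, $d$ factors, independent idiosyncratic components, and response variance at most one. There are $k$ relevant predictors, each with profiled signal at least $\tau$, where $k\tau^2\le 1/16$ and $p\ge 64k^2$. Because some sign patterns of the coefficients are not identifiable, we average selection errors over the signs and take the worst case over everything else. For signals of comparable size, the minimax expected number of errors has exact order $\min\{k,\ d+\log p/(n\tau^4)\}$. For signals of unrestricted size, $o(k)$ errors are attainable if and only if $d/k\to0$ and $\tau\gg\{\log p/(nk)\}^{1/4}$. These bounds are attained by exhaustive search. For bounded $d$ and comparable signals, a supervised profiling method based on linear programming reaches the same threshold in polynomial time. All procedures are tuned with the parameters of the model class.

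**KEY WORDS:** Almost Full Recovery; Endogeneity; Factor Profiling; Hamming Risk; Hidden Confounding; Supervised Profiling; Weak Factors

## 1. INTRODUCTION

A latent variable that affects both the predictors and the response makes irrelevant predictors look relevant. Wang (2012) addressed this problem in ultra high dimensions by factor profiling (FP). The latent factors are estimated by principal components and projected out of the data, after which the marginal screening of Fan and Lv (2008) is applied. With independent idiosyncratic components, all coefficients are then estimated uniformly at the rate $(\log p/n)^{1/2}$. The proof needs pervasive factors: the eigenvalues of $B^\top B$, where $B$ is the loading matrix, must be of order $p$.

Related work has considerably broadened the model, while keeping a condition of this kind. Examples are Kneip and Sarda (2011), the spectral deconfounding of Ćevid et al. (2020), and Fan et al. (2024). Guo et al. (2022) need the smallest eigenvalue of $B^\top B$ to exceed both $n$ and $p/n$ in order. Wang and Shah (2025), who also treat nonlinear links, need it to be at least of order $p^{5/6}$. Kelner et al. (2024) allow arbitrary loadings, but their regression error is independent of the predictors, so there is no confounding. Miao et al. (2023) study identification when many treatments have no effect. Zhu (2019) obtains minimax results without strong factors for scalar parameters in factor and panel models.

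The strength condition is hard to defend from data. A large eigenvalue shows that one strong factor exists, but does not exclude a second factor that touches only a few hundred predictors. Principal components will miss such a factor, although it can produce as many false discoveries as there are true ones. This raises the question of how well variables can be selected when the loadings are unrestricted.

We answer it for the Gaussian model of Wang (2012). Suppose that $k$ predictors are relevant, with profiled signals of size at least $\tau$, and that $k\tau^2\le1/16$ and $p\ge64k^2$. We average the risk over the signs of the coefficients, since a single unfavorable sign pattern destroys identifiability. The loadings, the support, the magnitudes and the effect of the factors on the response are all adversarial. Put

$$H=d+\frac{\log p}{n\tau^4}. \tag{1.1}$$

We obtain three main results.

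1. If the signals are comparable in size, the minimax expected number of selection errors is of order $\min(k,H)$, with no logarithmic gap.
2. With or without comparability, $o(k)$ errors are attainable exactly when $H/k\to0$. In particular, if $k\tau^2$ is bounded away from zero and $d=o(k)$, then $n\gg k\log p$ observations suffice for every loading matrix.
3. If $d$ is bounded and the signals are comparable, linear programming attains $o(k)$ errors whenever any method does. The method uses the response to decide what to profile, a direction suggested in the concluding remarks of the working paper version of Wang (2012).

To our knowledge, these are the first matching upper and lower bounds for selection under factor confounding with unrestricted loadings. They do not replace the theory for pervasive factors, which covers every sign pattern and weaker signals.

Several ingredients come from earlier work. Hamming risk and almost full recovery are studied by Butucea et al. (2018). Random signs are used by Candès and Plan (2009), and Janzing and Schölkopf (2018) use the generic orientation of causal coefficients to detect confounding. Wang et al. (2017) separate sparse effects from estimated loadings by robust regression. Our sign criterion resembles regression depth (Rousseeuw and Hubert, 1999). Our linear program has a balancing constraint like that of Zubizarreta (2015), with weights on variables instead of subjects.

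Section 2 sets up the problem and shows in what sense the loading space can always be estimated. Section 3 gives the selection procedures and their risks. Two examples follow in Section 4 and a discussion in Section 5. All proofs are in the Appendix.

## 2. PROFILING WITH ARBITRARY LOADINGS

### 2.1. Model and Notation

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where

$$X=BZ+U,\qquad Y=X^\top\theta+Z^\top\alpha+\tilde\varepsilon. \tag{2.1}$$

The variables $Z\sim N(0,I_d)$, $U_j\sim N(0,\sigma_j^2)$ and $\tilde\varepsilon\sim N(0,\tilde\sigma^2)$ are independent and unobserved, with $\sigma_j>0$. The rows of $B$ are $\beta_1^\top,\dots,\beta_p^\top$. We normalize so that $\mathrm{var}(X_j)=1$ and $\mathrm{var}(Y)\le1$. Nothing else is required of $B$. It may be sparse, rank deficient, or have singular values of very different sizes.

Let $\gamma=B^\top\theta+\alpha$, so that $Y=U^\top\theta+Z^\top\gamma+\tilde\varepsilon$. The *profiled signal* of predictor $j$ is $\rho_j=\mathrm{cov}(U_j,Y)=\sigma_j^2\theta_j$. The marginal covariances satisfy

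$$\mu=\mathrm{cov}(X,Y)=\rho+B\gamma,\qquad \|\gamma\|\le1,\qquad\|\rho\|\le1. \tag{2.2}$$

Write $\Sigma=\mathrm{cov}(X)$, $\mathcal M=\{j:\theta_j\ne0\}$ and $s_j=\mathrm{sgn}(\theta_j)\in\{-1,0,1\}$. The data matrices are $\mathbb X,\mathbb Y,\mathbb Z,\mathbb U$, and the sample moments are $\hat\Sigma=\mathbb X^\top\mathbb X/n$ and $\hat\mu=\mathbb X^\top\mathbb Y/n$. We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. The letters $c$ and $C$ denote absolute positive constants, and $C_K$ depends only on $K$.

### 2.2. The Selection Risk

Assume that $|\mathcal M|=k$ and

$$\tau\le|\rho_j|\le K\tau\quad\text{for } j\in\mathcal M, \tag{2.3}$$

where $1\le K\le\infty$. A selector $\hat s\in\{-1,0,1\}^p$ has loss $L(\hat s)=\#\{j:\hat s_j\ne s_j\}$.

Example 1 in Section 4 shows that the worst-case expected loss is at least $k$ for every $n$. The reason is that the signs of $\theta$ can copy those of a loading vector. We therefore write $\theta_j=\xi_j|\theta_j|$, with $\xi$ uniform on $\{-1,1\}^p$, and define

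$$\mathcal R(\hat s)=\sup_{B,\,|\theta|}\ E_\xi\ \sup_{\alpha,\,\tilde\sigma}\ E\,L(\hat s),\qquad \mathcal R^*=\inf_{\hat s}\mathcal R(\hat s). \tag{2.4}$$

The suprema range over all values allowed by the normalization and (2.3). Thus the support may be placed on the most heavily confounded predictors, and $\alpha$ may be chosen after the signs are seen.

### 2.3. Estimating the Loading Subspace

Under these assumptions the factors cannot in general be estimated. By (2.2), however, it is enough to locate the bias $B\gamma$ in most coordinates. Let

$$\mathcal E(t,m)=\{e\in\mathbb R^p:\ |e_j|>t\text{ for at most }m\text{ indices }j\}.$$

These sets are symmetric, and $\mathcal E(t,m)+\mathcal E(t',m')\subset\mathcal E(t+t',m+m')$. With the absolute constant $C_0$ of Appendix A, set

$$t=\frac{\tau}{28},\qquad \kappa=\frac{t}{2C_0}\Big(\frac n{\log p}\Big)^{1/2},\qquad m=d+\Big\lceil\frac4{\kappa^2t^2}\Big\rceil. \tag{2.5}$$

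Then $m\le CH$.

Lemma L1 shows that, for every $B$ and $\gamma$, some linear combination of $2m$ predictors acts as a proxy for $Z^\top\gamma$. Subtracting it from $Y$ reduces the bias of every other predictor to at most $t$. Its variance is $O\{1+1/(mt^2)\}$. Keeping the resulting sampling error below $t$ requires $m\gtrsim\log p/(nt^4)$, which explains the fourth power in (1.1).

Since the proxy is unknown, we consider all possible ones:

$$\mathcal W=\{w\in\mathbb R^p:\ \|w\|_0\le2m,\ w^\top\hat\Sigma w\le\kappa^2\}.$$

Call a subspace $V\subset\mathbb R^p$ of dimension at most $d$ *admissible* if $\hat\Sigma w\in V+\mathcal E(t,3m)$ for all $w\in\mathcal W$. Let $\hat V$ be any admissible subspace, or $\{0\}$ if there is none. It is chosen from $\mathbb X$ alone, and hence is independent of $\xi$.

The theorems refer to conditions (A1)–(A3) of Appendix A. These are the Gaussian model of Section 2.1, the signal condition (2.3), and the inequalities $d\ge1$, $k\tau^2\le1/16$ and $p\ge64k^2$. The small absolute constant $c_0$ is also fixed there.

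**Theorem 1.** *Under (A1)–(A3), suppose that $H\le c_0k$. For each value of the parameters, with probability at least $1-5p^{-3}$,*

$$\hat\mu-\rho\in\hat V+\mathcal E(3t,5m). \tag{2.6}$$

The proof is in Appendix C. It uses no eigenvalue condition or eigengap.

## 3. VARIABLE SELECTION

### 3.1. Balanced Selection and the Minimax Risk

Call $x\in\mathbb R^p$ a *candidate* if its nonzero entries have absolute values in $[\tau,K\tau]$ and $\hat\mu-x\in\hat V+\mathcal E(3t,5m)$. By Theorem 1, $\rho$ is a candidate with high probability. Because its signs are independent of $\hat V$, it is poorly aligned with every direction in $\hat V$. We therefore look for the least aligned candidate.

For $v\in\mathbb R^p$, define $g(v)_j=\mathrm{sgn}(v_j)1\{|v_j|>\tau/2\}$. When $K=\infty$, we measure alignment by

$$I(x)=\max_{v\in\hat V}\Big|\sum_j g(v)_j\,\mathrm{sgn}(x_j)\Big|. \tag{3.1}$$

When $K<\infty$, let $\mathcal G\subset\hat V$ be the finite set constructed from $\hat V$ in Lemma L3, and use

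$$I(x)=\max_{v\in\mathcal G}\Big\{\tau^{-1}|g(v)^\top x|-\|g(v)\|_1/16\Big\}_+. \tag{3.2}$$

*Balanced selection* takes a candidate $\hat x$ whose value of $I$ is within one of the infimum, and returns $\hat s=\mathrm{sgn}(\hat x)$. It returns zero if there is no candidate or if $H>c_0k$.

**Theorem 2.** *Assume (A1)–(A3), and let $\mathcal R^*$ be the sign-averaged minimax risk (2.4).*

*(a) If $K<\infty$, then*

$$c\,\min\Big\{k,\ d+\frac{\log p}{n\tau^4}\Big\}\ \le\ \mathcal R^*\ \le\ C_K\min\Big\{k,\ d+\frac{\log p}{n\tau^4}\Big\}.$$

*(b) If $K=\infty$, then $c\min(k,H)\le\mathcal R^*\le C\min\{k,\ H+(dk)^{1/2}\}$.*

*Balanced selection attains both upper bounds. Consequently, for each fixed $K\in[1,\infty]$,*

$$\frac{\mathcal R^*}{k}\to0\quad\text{if and only if}\quad\frac dk\to0\ \text{ and }\ \frac{nk\tau^4}{\log p}\to\infty. \tag{3.3}$$

The proof is in Appendix D. The two terms of $H$ have different sources. A factor that loads on a single predictor cannot be distinguished from a direct effect of that predictor, which accounts for $d$. A weak factor can also cancel the marginal covariances of many relevant predictors. These can then be found only through covariances of order $\tau^2$ with other predictors, which accounts for $\log p/(n\tau^4)$.

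Write $\eta=k\tau^2$ for the total signal. With pervasive factors, the rate in Wang (2012) corresponds to $n\gg k\log p/\eta$. The sample size condition in (3.3) is $n\gg k\log p/\eta^2$. Part (a) also shows that, for comparable signals and $d=o(k)$, the risk is $O(d)$ exactly when $\tau^4\gtrsim\log p/(nd)$.

### 3.2. Random Positions

Random signs are unsuitable when all effects point in the same direction. The upper bound continues to hold if the positions are random instead.

**Theorem 3.** *Assume (A1)–(A3) with $K=\infty$, and suppose that $H\le c_0k$ and $p\ge144k^4$. Fix $B$, and draw $\mathcal M$ uniformly among the sets of size $k$. The nonzero coefficients, $\alpha$ and $\tilde\sigma$ may depend on $\mathcal M$ in any way that respects (A1) and (A2). If $\hat x$ is a candidate with the fewest nonzero entries, then $E\,L\{\mathrm{sgn}(\hat x)\}\le CH$.*

The proof is in Appendix E. We do not claim a matching lower bound in this setting.

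### 3.3. Supervised Profiling

Computing $\hat V$ requires an exhaustive search. We now give a polynomial time method that estimates no subspace. It looks for a score $\sum_{j\in J}u_jX_j$ that is strongly correlated with the response and nearly uncorrelated with every predictor outside $J$. Relevant predictors with generic signs yield such a score, because their loadings nearly cancel. Predictors that owe their association to a common factor do not.

Set $\lambda=C_0\{2k\log p/(nd)\}^{1/2}$ and $R=\lceil128\log p\rceil$.

**Step (1)** (*Partition*). Assign the predictors independently and uniformly to $128d$ folds.

**Step (2)** (*Profiling*). For each fold $J$, let $\hat u_J$ solve the linear program

$$\max_{u\in[-1,1]^J}\ u^\top\hat\mu_J-\frac\tau2\|u\|_1\quad\text{subject to}\quad\|\hat\Sigma_{J^c,J}\,u\|_\infty\le\lambda. \tag{3.4}$$

Join the solutions into one vector $\hat u\in\mathbb R^p$.

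**Step (3)** (*Averaging*). Repeat Steps (1) and (2) with $R$ independent partitions, and let $\bar u$ be the average of the resulting vectors.

**Step (4)** (*Selection*). Return $\hat s_j=\mathrm{sgn}(\bar u_j)1\{|\bar u_j|>1/2\}$.

**Theorem 4.** *Under (A1)–(A3), suppose that $H\le c_0k$. For every $B$ and $|\theta|$, supervised profiling satisfies*

$$E_\xi\sup_{\alpha,\tilde\sigma}E\,L(\hat s)\le C\Big\{\Big(\frac{dk\log p}{n\tau^4}\Big)^{1/2}+\frac{d\|\rho\|}{\tau}\Big\}. \tag{3.5}$$

*In particular, $\mathcal R(\hat s)\le CK(dkH)^{1/2}$ when $K<\infty$.*

The proof is in Appendix F. For bounded $d$ and $K$, the risk is therefore $o(k)$ throughout the region (3.3). Since $\|\rho\|\le1$, the same is true for bounded $d$ and $K=\infty$, provided that $k\tau\to\infty$.

## 4. TWO EXAMPLES

Both examples have one factor and are exact calculations.

*Example 1 (aligned signs).* Take disjoint sets $F_1$ and $F_2$ of size $k$. Let $\beta_j$ equal $2^{-1/2}$ on $F_1$, $-2^{-1/2}$ on $F_2$, and zero elsewhere. Compare

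$$(\rho,\gamma)=(\tau1_{F_1},\,0)\qquad\text{with}\qquad(\rho,\gamma)=(\tau1_{F_2},\,2^{1/2}\tau),$$

choosing $\tilde\sigma$ so that $\mathrm{var}(Y)=1$. Both give $\mu=\tau1_{F_1}$, so the data have the same law. The two sign vectors differ in $2k$ places. Every selector therefore has expected loss at least $k$ under one of the two models. Some restriction on the relation between $\theta$ and $B$ is thus unavoidable.

*Example 2 (a weak confounder that dominates the ranking).* Let $\tau^2=1/(16k)$. The $k$ relevant predictors have $\beta_j=0$ and $|\theta_j|=\tau$. A set $F$ of $k$ irrelevant predictors has $\beta_j=2\tau$. All other loadings vanish, and $\alpha=3/4$.

The largest eigenvalue of $\Sigma$ is $1+4\tau^2(k-1)<5/4$, so the factor is far from pervasive. Yet each predictor in $F$ has marginal covariance $1.5\tau$ with $Y$. Its coefficient in the population regression of $Y$ on $X$ is $1.5\tau/\{1+4\tau^2(k-1)\}>1.2\tau$. By either measure, every member of $F$ outranks every relevant predictor.

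The two groups can still be distinguished. A member of $F$ has covariance $4\tau^2(k-1)\approx1/4$ with the sum of the other members, whereas the relevant predictors are uncorrelated. The constraint in (3.4) exploits this difference. By Theorem 4, the sign-averaged risk is $o(k)$ whenever $k\to\infty$, $p\ge64k^2$ and $n/(k\log p)\to\infty$.

## 5. CONCLUDING REMARKS

In the Gaussian model of Wang (2012), almost full recovery does not require strong factors, or even factors that can be estimated. For generic signs, (3.3) states exactly what it requires instead.

Three questions remain open. First, for bounded $d$ and $K$, our polynomial time bound is $(kH)^{1/2}$, while the minimax risk is of order $H$. Locating a small confounded group among $k$ relevant predictors resembles sparse principal component analysis (Berthet and Rigollet, 2013). We therefore expect a computational gap in the number of errors, but have not proved one. Second, our procedures use $d$, $k$ and $\tau$, and (3.2) also uses $K$. Data-driven tuning and numerical evaluation remain to be done. Third, we rely on independent idiosyncratic components. Correlated components are allowed by Ćevid et al. (2020) and Guo et al. (2022) under dense confounding, and it would be useful to allow them under arbitrary loadings.

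## REFERENCES

Berthet, Q. and Rigollet, P. (2013), "Complexity theoretic lower bounds for sparse principal component detection," *Conference on Learning Theory*.

Butucea, C., Ndaoud, M., Stepanova, N. A., and Tsybakov, A. B. (2018), "Variable selection with Hamming loss," *The Annals of Statistics*, 46, 1837–1875.

Candès, E. J. and Plan, Y. (2009), "Near-ideal model selection by $\ell_1$ minimization," *The Annals of Statistics*, 37, 2145–2177.

Ćevid, D., Bühlmann, P., and Meinshausen, N. (2020), "Spectral deconfounding via perturbed sparse linear models," *Journal of Machine Learning Research*, 21(232), 1–41.

Clarkson, K. L. and Shor, P. W. (1989), "Applications of random sampling in computational geometry, II," *Discrete and Computational Geometry*, 4, 387–421.

Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, Vol. 1, 317–366.

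Fan, J., Lou, Z., and Yu, M. (2024), "Are latent factor regression and sparse regression adequate?" *Journal of the American Statistical Association*, 119, 1076–1088.

Fan, J. and Lv, J. (2008), "Sure independence screening for ultrahigh dimensional feature space," *Journal of the Royal Statistical Society, Series B*, 70, 849–911.

Guo, Z., Ćevid, D., and Bühlmann, P. (2022), "Doubly debiased lasso: high-dimensional inference under hidden confounding," *The Annals of Statistics*, 50, 1320–1347.

Janzing, D. and Schölkopf, B. (2018), "Detecting confounding in multivariate linear models via spectral analysis," *Journal of Causal Inference*, 6(1).

Kelner, J. A., Koehler, F., Meka, R., and Rohatgi, D. (2024), "Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

Kneip, A. and Sarda, P. (2011), "Factor models and variable selection in high-dimensional regression analysis," *The Annals of Statistics*, 39, 2410–2447.

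Miao, W., Hu, W., Ogburn, E. L., and Zhou, X.-H. (2023), "Identifying effects of multiple treatments in the presence of unmeasured confounding," *Journal of the American Statistical Association*, 118, 1953–1967.

Rousseeuw, P. J. and Hubert, M. (1999), "Regression depth," *Journal of the American Statistical Association*, 94, 388–402.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

van der Vaart, A. W. and Wellner, J. A. (1996), *Weak Convergence and Empirical Processes*, Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Wang, H. (2012), "Factor profiled sure independence screening," *Biometrika*, 99, 15–28. We follow the working paper version, "Factor profiling for ultra high dimensional variable selection."

Wang, J., Zhao, Q., Hastie, T., and Owen, A. B. (2017), "Confounder adjustment in multiple hypothesis testing," *The Annals of Statistics*, 45, 1863–1894.

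Wang, Y. and Shah, R. D. (2025), "Latent confounding in high-dimensional nonlinear models," arXiv:2508.06274.

Wenocur, R. S. and Dudley, R. M. (1981), "Some special Vapnik–Chervonenkis classes," *Discrete Mathematics*, 33, 313–318.

Zhu, Y. (2019), "How well can we learn large factor models without assuming strong factors?" arXiv:1910.10382.

Zubizarreta, J. R. (2015), "Stable weights that balance covariates for estimation with incomplete outcome data," *Journal of the American Statistical Association*, 110, 910–922.

## APPENDIX

### Appendix A. Technical Conditions and Standard Facts

**(A1)** (*Model*) Model (2.1) holds with independent normal $Z,U_1,\dots,U_p,\tilde\varepsilon$, and with $\sigma_j>0$, $\mathrm{var}(X_j)=1$ and $\mathrm{var}(Y)\le1$.

**(A2)** (*Signal*) Exactly $k\ge1$ coefficients are nonzero, and (2.3) holds.

**(A3)** (*Dimensions*) We have $d\ge1$, $k\tau^2\le1/16$ and $p\ge64k^2$.

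Conditions (A1) and (A2) already force $k\tau^2\le1$. The smaller constant in (A3) leaves part of the response variance to the confounder. We use four standard facts.

**(F1)** There is an absolute $C_0\ge3$ with the following property. For $n\ge\log p$ independent copies of a centered normal pair $(W,W')$, with probability at least $1-2p^{-4}$,

$$\Big|n^{-1}\sum_iW_iW_i'-\mathrm{cov}(W,W')\Big|\le C_0\,\mathrm{sd}(W)\,\mathrm{sd}(W')(\log p/n)^{1/2}.$$

This is Bernstein's inequality (Vershynin, 2018, Sections 2.7–2.8).

**(F2)** An $a\times b$ matrix of independent standard normal entries has operator norm at most $a^{1/2}+b^{1/2}+x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $V\subset\mathbb R^p$ be a subspace of dimension at most $d$, and fix $y,b\in\mathbb R^p$. The sets $\{j:v_j>y_j\}$, $v\in V$, form a class of VC dimension at most $d$ (Wenocur and Dudley, 1981). By Sauer's lemma there are at most $(p+1)^d$ of them. The entropy bound for VC classes and chaining (van der Vaart and Wellner, 1996, Theorem 2.6.4 and Corollary 2.2.8) give

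$$E_\xi\sup_{v\in V}\Big|\sum_j\xi_jb_j1\{v_j>y_j\}\Big|\le Cd^{1/2}\|b\|.$$

**(F4)** If $\mathrm{KL}(P_i\|P_0)\le D$ for $1\le i\le q$, then every test among $P_1,\dots,P_q$ has average error probability at least $1-(D+\log2)/\log q$. This is Fano's inequality (Tsybakov, 2009, Section 2.7).

We have $m\le CH$ and $\log p/(n\tau^2)\le H\tau^2\le H/(16k)$. We can therefore fix an absolute $c_0\in(0,1]$ such that $H\le c_0k$ implies

$$m\le k,\qquad\kappa\ge2,\qquad C_0(\log p/n)^{1/2}=t/(2\kappa)\le1. \tag{A.1}$$

The choices made by our procedures are from sets that are semialgebraic in the data, so they can be made measurably.

When bounding (2.4) from above, we fix $B$ and $|\theta|$ and let $(\alpha,\tilde\sigma)$ be an arbitrary permitted function of $\xi$. The law of $\mathbb X$ does not involve $\xi$, so $\mathbb X$ and $\xi$ are independent.

### Appendix B. Three Lemmas

**Lemma L1.** *Let $\|\gamma\|\le1$, $t>0$ and $m\ge d$. For every $B\in\mathbb R^{p\times d}$ there is $w\in\mathbb R^p$ with*

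$$\|w\|_0\le2m,\qquad\|w\|^2\le\frac1{4mt^2},\qquad\|B^\top w\|\le1,$$

*such that $\delta=\gamma-B^\top w$ satisfies*

$$|\beta_j^\top\delta|\le t\ \text{ whenever }w_j=0,\qquad\sum_j(|\beta_j^\top\delta|-t)_+\le\frac{mt}4.$$

**Proof.** Put $b=1/(mt)$, and minimize $\|\gamma-B^\top w\|^2/2+t\|w\|_1$ over $\|w\|_\infty\le b$. Call $j$ interior if $0<|w_j|<b$. Choose a minimizer with the fewest interior coordinates, and let $e_j=\beta_j^\top\delta$.

The optimality conditions give $|e_j|\le t$ when $w_j=0$. They give $e_j=t\,\mathrm{sgn}(w_j)$ at interior coordinates, and $e_j\,\mathrm{sgn}(w_j)\ge t$ when $|w_j|=b$. Hence

$$t\|w\|_1+b\sum_j(|e_j|-t)_+=\sum_jw_je_j=(B^\top w)^\top(\gamma-B^\top w)\le\|B^\top w\|(1-\|B^\top w\|)\le\frac14.$$

The left side is nonnegative, so $\|B^\top w\|\le1$. The display also gives the bound on $\sum_j(|e_j|-t)_+$, as well as $\|w\|_1\le1/(4t)$. Thus $\|w\|^2\le b\|w\|_1\le1/(4mt^2)$, and at most $m/4$ coordinates have $|w_j|=b$.

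Suppose that more than $d$ coordinates are interior. Then some $h\ne0$ supported on them has $B^\top h=0$, and $t\sum_jh_j\,\mathrm{sgn}(w_j)=h^\top B\delta=0$. Moving $w$ along $h$ leaves the objective unchanged until an interior coordinate reaches $0$ or $\pm b$. This contradicts the choice of $w$. Therefore $\|w\|_0\le m/4+d\le2m$. ∎

**Lemma L2.** *Let $w$ be as in Lemma L1. There are numbers $\ell_j\ge0$ with $\sum_j\ell_j\le d$ and the following property. Whenever $\sum_{j\in J}\ell_j\le1/2$, some vector $w^J$ vanishing on $J$ satisfies*

$$B^\top w^J=B^\top w,\qquad\|w^J\|^2\le\frac1{2mt^2},\qquad\|w^J\|_1\le\frac1t.$$

**Proof.** Let $T$ be the support of $w$. If $T$ is empty or $B_T=0$, take $\ell_j=0$ and $w^J=0$. Otherwise, let the columns of $Q$ be an orthonormal basis for the column space of $B_T$. Denote the rows of $Q$ by $q_j^\top$, $j\in T$. Set $\ell_j=\|q_j\|^2$ on $T$ and $\ell_j=0$ elsewhere, so that $\sum_j\ell_j\le d$.

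If $\sum_{j\in J}\ell_j\le1/2$, then

$$G=\sum_{j\in T\setminus J}q_jq_j^\top=I-\sum_{j\in T\cap J}q_jq_j^\top\succeq I/2.$$

Define $w_j^J=q_j^\top G^{-1}Q^\top w_T$ for $j\in T\setminus J$, and $w_j^J=0$ elsewhere. Then $Q^\top w^J_T=Q^\top w_T$, which implies $B^\top w^J=B^\top w$. Moreover, $\|w^J\|^2=w_T^\top QG^{-1}Q^\top w_T\le2\|w\|^2$. Finally, $\|w^J\|_1\le(2m)^{1/2}\|w^J\|\le1/t$. ∎

We record a consequence under (2.5) and (A.1). If $w'$ is either $w$ or $w^J$, then

$$\mathrm{var}(X^\top w')\le1+\frac1{2mt^2}\le\frac{\kappa^2}4+\frac{\kappa^2}8\le\frac{\kappa^2}2. \tag{B.1}$$

Thus $\mathrm{sd}(Y-X^\top w')\le2\kappa$. Applying (F1) to $X_j$ and $Y-X^\top w'$ gives, for each $j$,

$$P\big\{|(\hat\mu-\hat\Sigma w')_j-(\mu-\Sigma w')_j|>t\big\}\le2p^{-4}. \tag{B.2}$$

In addition,

$$(\mu-\Sigma w')_j=\rho_j+\beta_j^\top\delta\quad\text{whenever }w'_j=0. \tag{B.3}$$

The next lemma gives a covering number that does not depend on $p$. Its proof uses random sampling in the manner of Clarkson and Shor (1989).

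**Lemma L3.** *Let $V\subset\mathbb R^p$ be a subspace of dimension at most $d\le m$, let $K<\infty$, and let $t=\tau/28$. There are an integer $M\le C_Km$ and a nonempty set $\mathcal G\subset V$ with $\log|\mathcal G|\le M$ such that*

$$V\cap\mathcal E(3K\tau,10m)\subset\mathcal G+\mathcal E(t,M).$$

**Proof.** Put $b=3K\tau$ and

$$N_0=\lceil(1+2b/t)^d\rceil,\qquad N=2^{10m+1}N_0,\qquad M=\lceil2\log_2N\rceil.$$

Since $b/t=84K$ and $d\le m$, we have $M\le C_Km$. Call $v$ and $v'$ far if $v-v'\notin\mathcal E(t,M)$. Suppose that $V\cap\mathcal E(b,10m)$ contains $N$ pairwise far vectors.

Form a set $F$ by keeping each coordinate independently with probability $1/2$. Each of the $N$ vectors satisfies $\|v_F\|_\infty\le b$ with probability at least $2^{-10m}$, so the expected number that do is at least $2N_0$. Each pair satisfies $\|(v-v')_F\|_\infty\le t$ with probability at most $2^{-M}$, so the expected number of such pairs is at most $1/2$.

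For some $F$, the first count therefore exceeds the second by more than $N_0$. Delete one member of each such pair. More than $N_0$ vectors remain whose restrictions to $F$ lie in a ball of radius $b$ and are more than $t$ apart in the maximum norm. These restrictions belong to a space of dimension at most $d$. By comparison of volumes there can be at most $(1+2b/t)^d$ of them, a contradiction.

A maximal family $\mathcal G$ of pairwise far vectors in $V\cap\mathcal E(b,10m)$ thus has fewer than $N$ members. Maximality gives the inclusion. ∎

### Appendix C. Proof of Theorem 1

**The 1st Step.** We show that the column space of $B$ is admissible. Take disjoint sets $T$ and $F$ with $|T|=2m$ and $|F|=m$, which is possible because $m\le k$. Let $P_T$ be the projection in $\mathbb R^n$ onto the column space of $\mathbb X_T$. It has rank at most $2m$ and is independent of $\mathbb U_F$.

Apply (F2) conditionally on $\mathbb X_T$, with $x^2=12m\log p$, and recall that $\sigma_j\le1$. There are at most $p^{3m}$ pairs $(T,F)$. With probability at least $1-p^{-3}$, all of them satisfy

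$$\|P_T\mathbb U_F\|_{\rm op}^2\le36m\log p.$$

On this event, take $w\in\mathcal W$ and a set $T$ of size $2m$ containing its support. We have

$$\hat\Sigma w=B(\mathbb Z^\top\mathbb Xw/n)+e,\qquad e=\mathbb U^\top\mathbb Xw/n.$$

Now $\mathbb Xw=P_T\mathbb Xw$ and $\|\mathbb Xw\|^2\le n\kappa^2$. For every $F$ of size $m$ disjoint from $T$, it follows that

$$\|e_F\|^2\le36m\kappa^2\log p/n=9mt^2/C_0^2\le mt^2.$$

Hence fewer than $m$ coordinates outside $T$ have $|e_j|>t$, and $e\in\mathcal E(t,3m)$. An admissible subspace therefore exists, and $\hat V$ is one.

**The 2nd Step.** Let $w$ be the nonrandom vector of Lemma L1. By (B.1), (F1) and (A.1), we have $w\in\mathcal W$ with probability at least $1-2p^{-4}$. By (B.2), (B.3) and Lemma L1, with probability at least $1-2p^{-3}$,

$$\hat\mu-\rho-\hat\Sigma w\in\mathcal E(2t,2m).$$

On these events and that of the first step, $\hat\Sigma w\in\hat V+\mathcal E(t,3m)$. Adding the two relations gives (2.6). The total failure probability is at most $5p^{-3}$. ∎

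### Appendix D. Proof of Theorem 2

The first two steps prove the upper bounds, and the last two prove the lower bound.

If $H>c_0k$, the zero selector has loss $k\le\min(k,H)/c_0$. For the upper bounds we may thus assume that $H\le c_0k$. Failure of (2.6) adds at most $5p^{-2}$ to the risk. When (2.6) holds, both $\rho$ and $\hat x$ are candidates, so

$$\hat x-\rho=v+e,\qquad v\in\hat V,\qquad e\in\mathcal E(6t,10m). \tag{D.1}$$

Also $I(\hat x)\le I(\rho)+1$, and $\hat s_j\ne s_j$ implies $|\hat x_j-\rho_j|\ge\tau$.

**The 1st Step** ($K=\infty$). Put $g=g(v)$, and consider $j$ with $|e_j|\le6t<\tau/2$. If $g_j\ne0$, then $\hat x_j-\rho_j$ has the sign of $g_j$, so $g_j(\hat s_j-s_j)\ge0$. If $\hat s_j\ne s_j$, then $|v_j|>\tau/2$, so $g_j(\hat s_j-s_j)\ge1$.

At the remaining coordinates, of which there are at most $10m$, we have $g_j(\hat s_j-s_j)\ge-2$. Therefore

$$L(\hat s)\le g^\top(\hat s-s)+30m\le2I(\rho)+1+30m.$$

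Given $\mathbb X$, the subspace $\hat V$ is fixed and $\xi$ is uniform. Since $g(v)_j=1\{v_j>\tau/2\}-1\{-v_j>\tau/2\}$, fact (F3) gives $E\,I(\rho)\le C(dk)^{1/2}$. This proves the upper bound in (b).

**The 2nd Step** ($K<\infty$). Now $\|\hat x-\rho\|_\infty\le2K\tau$, so the vector $v$ in (D.1) lies in $\mathcal E(3K\tau,10m)$. By Lemma L3,

$$\hat x-\rho=v'+e',\qquad v'\in\mathcal G,\qquad e'\in\mathcal E(\tau/4,M'),\qquad M'=M+10m.$$

Put $g=g(v')$, and consider $j$ with $|e'_j|\le\tau/4$. If $\hat s_j\ne s_j$, then $g_j\ne0$. If $g_j\ne0$, then $g_j(\hat x_j-\rho_j)\ge\tau/4$. At the other coordinates, $g_j(\hat x_j-\rho_j)\ge-2K\tau$. Hence $L(\hat s)\le\|g\|_1+M'$, and

$$\frac{\|g\|_1}4-3KM'\le\frac{g^\top(\hat x-\rho)}\tau\le I(\hat x)+I(\rho)+\frac{\|g\|_1}8.$$

Combining these inequalities,

$$L(\hat s)\le16I(\rho)+8+25KM'. \tag{D.2}$$

Condition on $\mathbb X$, which fixes $\mathcal G$. For $v\in\mathcal G$ with $a=\|g(v)\|_1>0$, and for $y>0$, Hoeffding's inequality gives

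$$P_\xi\Big\{\frac{|g(v)^\top\rho|}\tau>\frac a{16}+y\Big\}\le2\exp\Big\{-\frac{(a/16+y)^2}{2K^2a}\Big\}\le2\exp\Big(-\frac y{8K^2}\Big).$$

A union bound and integration over $y$ give $E\,I(\rho)\le8K^2\{1+\log(2|\mathcal G|)\}\le C_Km$. With (D.2), this proves the upper bound in (a).

**The 3rd Step** (the term $d$). Both lower bound constructions have $|\rho_j|=\tau$ on the support, so they are permitted for every $K$.

Let $r=\min(d,k)$, and draw a subset $F$ of size $r$ uniformly from $\{1,\dots,k+r\}$. Give each $j\in F$ its own factor, with loading $2^{-1/2}$. Set $\theta_j=0$, and set the corresponding entry of $\alpha$ equal to $2^{1/2}\tau\xi_j$. For the other $j\le k+r$, set $\beta_j=0$ and $\theta_j=\tau\xi_j$. All remaining entries of $B$, $\theta$ and $\alpha$ vanish. Take $\tilde\sigma^2=1-(k+2r)\tau^2>0$.

Then $\Sigma=I$, $\mathrm{var}(Y)=1$ and $\mu_j=\tau\xi_j1\{j\le k+r\}$, whatever $F$ is. The data are therefore independent of $F$. Each $j\le k+r$ is irrelevant with probability $r/(k+r)\le1/2$, so any selector errs at $j$ with at least this probability. Summing over $j$ gives

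$$\mathcal R^*\ge\min(d,k). \tag{D.3}$$

**The 4th Step** (the term $\log p/(n\tau^4)$). Now let

$$r=\min\Big\{k,\ \Big\lfloor\frac{\log p}{768\,n\tau^4}\Big\rfloor\Big\},$$

and suppose that $r\ge1$. Reserve $k-r$ fixed predictors, which are relevant and have zero loadings. From the others, form $r$ disjoint blocks of size $q=\lfloor(p-k)/r\rfloor$. By (A3), $q\ge p^{1/2}\ge8$.

In each block, independently choose one predictor uniformly at random. Make it relevant, and give it loading $2\tau$ on the first factor. All other loadings vanish, so that $\sigma_j^2\ge3/4$ for every $j$. Set $\theta_j=\xi_j\tau/\sigma_j^2$ on the support, and choose $\alpha$ so that $\gamma=(1/2,0,\dots,0)^\top$. Since $\|\gamma\|^2+\sum_j\sigma_j^2\theta_j^2\le1/3$, we can choose $\tilde\sigma$ so that $\mathrm{var}(Y)=1$. A loaded predictor has $\mu_j=\tau(1+\xi_j)$, which vanishes when its sign is negative.

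Fix a block. Condition on the positions and signs of the relevant predictors outside it, and on the sign inside it being negative. Let $P_i$ be the law of the data when the chosen position in this block is $i$. Let $W$ consist of $Y$ and all predictors outside the block. Its covariance matrix $\Gamma$ does not depend on $i$. Since $\Sigma\succeq3I/4$ and $\|\mu\|\le2\tau k^{1/2}\le1/2$, we have $\Gamma\succeq I/4$.

Under $P_i$, the vector $b=\mathrm{cov}(W,X_i)$ has $r-1$ entries equal to $4\tau^2$, and its other entries vanish. Hence

$$b^\top\Gamma^{-1}b\le64r\tau^4\le1/4.$$

The other predictors in the block are standard normal and independent of everything else. Let $P_0$ be the law under which $W$ is unchanged and this is true of all predictors in the block. Then

$$\mathrm{KL}(P_i\|P_0)=-\frac n2\log(1-b^\top\Gamma^{-1}b)\le64nr\tau^4\le\frac{\log p}{12}\le\frac{\log q}6.$$

A selector that makes no error in the block identifies $i$. By (F4), it errs in the block with conditional probability at least $1-1/6-1/3=1/2$. The sign is negative with probability $1/2$. Summing over the blocks gives $\mathcal R^*\ge r/4$, which also holds trivially when $r=0$.

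Together with (D.3) and $d\ge1$, this yields $\mathcal R^*\ge c\min(k,H)$. Statement (3.3) follows from (a) and (b). ∎

### Appendix E. Proof of Theorem 3

Work on the event (2.6), whose complement adds at most $5p^{-2}$ to the expected loss. Then $\|\hat x\|_0\le k$ and (D.1) holds. Put $F=\{j:|v_j|>\tau/2\}$. Apart from at most $10m$ coordinates, $F$ lies in the union of the supports of $\hat x$ and $\rho$. Hence $|F|\le2k+10m\le12k$.

At most $|F\cap\mathcal M|+10m$ errors occur inside $\mathcal M$. Because $\|\hat x\|_0\le k$, there are no more false selections than omissions. Thus

$$L\{\mathrm{sgn}(\hat x)\}\le2|F\cap\mathcal M|+20m.$$

The support $\mathcal M$ is independent of $\mathbb X$, and hence of $\hat V$. By (F3), there are at most $(p+1)^{2d}\le p^{3d}$ sets of the form $\{j:|v_j|>\tau/2\}$ with $v\in\hat V$. For each such set $F$ of size at most $12k$, and each integer $y\ge1$,

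$$P(|F\cap\mathcal M|\ge y)\le(12k)^y(k/p)^y\le p^{-y/2}.$$

The largest of these intersections has expected size at most $\sum_{y\ge1}\min(1,p^{3d-y/2})\le6d+1$. The expected loss is therefore at most $CH$. ∎

### Appendix F. Proof of Theorem 4

Fix $\xi$, and take $\delta$ and $\ell_j$ from Lemmas L1 and L2. Call a fold $J$ *good* if

$$\sum_{j\in J}\ell_j\le\frac12\qquad\text{and}\qquad|J\cap\mathcal M|\le\frac{2k}d.$$

**The 1st Step.** We reduce the problem to good folds. At most $4d$ indices have $\ell_j>1/4$. Consider any other index $j$ and one random partition.

By Markov's inequality, the other members of its fold have total $\ell$-weight above $1/4$ with probability at most $1/32$. They include more than $k/(4d)$ relevant predictors with probability at most $1/32$. Since $d\le k$, the fold of $j$ is good with probability at least $15/16$. By Hoeffding's inequality, the probability that it fails to be good in more than $R/8$ partitions is at most $e^{-R/128}\le1/p$.

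An error at $j$ requires $|\bar u_j-s_j|\ge1/2$. If at most $R/8$ of its folds are not good, these folds contribute at most $1/4$ to this distance. Consequently,

$$E\,L(\hat s)\le4d+1+4\,E\sum_{J\text{ good}}\|\hat u_J-s_J\|_1, \tag{F.1}$$

where the sum is over the folds of a single partition.

**The 2nd Step.** Fix the partition. For each fold $J$, let $u^\circ\in[-1,1]^J$ maximize $\rho_J^\top u$ among the vectors supported on $J\cap\mathcal M$ with $B_J^\top u=0$. Define

$$\Delta_J=\|\rho_J\|_1-\rho_J^\top u^\circ=\sum_{j\in J}|\rho_j|\,|s_j-u_j^\circ|\ge0.$$

Suppose that $J$ is good. The variable $X_J^\top u^\circ=U_J^\top u^\circ$ is uncorrelated with every predictor outside $J$, and has variance at most $2k/d$. By (F1) and (B.2), with probability at least $1-2p^{-3}$, the vector $u^\circ$ is feasible for (3.4) and the deviations in (B.2), with $w'=w^J$, are at most $t$ for all $j\in J$.

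On this event, (B.3) gives

$$\hat\mu_j=\rho_j+e_j+h_j+(\hat\Sigma w^J)_j,\qquad j\in J,$$

where $|e_j|\le2t\le\tau/4$ and $|h_j|=(|\beta_j^\top\delta|-t)_+$. Since $w^J$ vanishes on $J$, every feasible $u$ satisfies $|u^\top(\hat\Sigma w^J)_J|\le\lambda\|w^J\|_1\le\lambda/t$. On the feasible set, the objective in (3.4) therefore differs from

$$G(u)=\sum_{j\in J}\{u_j(\rho_j+e_j)-\tau|u_j|/2\}$$

by at most $\|h_J\|_1+\lambda/t$. By optimality of $\hat u_J$,

$$G(u^\circ)-G(\hat u_J)\le2\|h_J\|_1+2\lambda/t. \tag{F.2}$$

Now compare $G(s_J)$ with $G(u)$ for any $u\in[-1,1]^J$. An irrelevant coordinate contributes at least $\tau|u_j|/4$ to $G(s_J)-G(u)$. For a relevant coordinate, $s_j(\rho_j+e_j)\ge3\tau/4$ and $1-|u_j|\le|s_j-u_j|$, so it contributes at least $\tau|s_j-u_j|/4$. Hence

$$G(s_J)-G(\hat u_J)\ge\frac\tau4\|\hat u_J-s_J\|_1.$$

Also $\|u^\circ\|_1\le\|s_J\|_1$, and $|e_j|\le|\rho_j|/4$ on $J\cap\mathcal M$. Thus $G(s_J)-G(u^\circ)\le5\Delta_J/4$. Together with (F.2), these bounds give

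$$\|\hat u_J-s_J\|_1\le\tau^{-1}\big(8\|h_J\|_1+8\lambda/t+5\Delta_J\big). \tag{F.3}$$

Off the event, the left side is at most $2|J|$. Summed over the folds, this adds at most $4p^{-2}$ in expectation.

**The 3rd Step.** We average $\Delta_J$ over the signs. By linear programming duality,

$$\Delta_J=\max_{a\in\mathbb R^d}\sum_{j\in J\cap\mathcal M}\big(|\rho_j|-|\rho_j-\beta_j^\top a|\big).$$

Let $[x]_b$ denote $x$ truncated to $[-b,b]$. For $j\in\mathcal M$, every real $x$ and every $b>0$,

$$|\rho_j|-|\rho_j-x|\le\xi_j[x]_{|\rho_j|},\qquad[x]_b=b\int_{-1}^1\Big(1\{x>by\}-\frac12\Big)dy.$$

Move the maximum inside the integral, and apply (F3) for each $y$. This gives $E_\xi\Delta_J\le Cd^{1/2}\|\rho_J\|$. There are $128d$ folds, so the Cauchy–Schwarz inequality yields

$$E_\xi\sum_J\Delta_J\le Cd\|\rho\|.$$

This sum runs over all folds, so it does not matter that goodness depends on $\xi$.

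By Lemma L1, $\sum_J\|h_J\|_1\le mt/4$. Substituting (F.3) into (F.1) and averaging over $\xi$, we obtain

$$E_\xi E\,L(\hat s)\le C\Big(m+\frac{d\lambda}{\tau^2}+\frac{d\|\rho\|}\tau\Big).$$

The middle term is a constant multiple of $\{dk\log p/(n\tau^4)\}^{1/2}$. The term $m\le CH$ is absorbed by the other two, because $\log p/(n\tau^4)\le k$ and $\|\rho\|\ge\tau$. This proves (3.5). When $K<\infty$, the last assertion follows from $\|\rho\|\le K\tau k^{1/2}$ and $d\le H$. ∎
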